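# Conditionally Tight Exponents for Weighted Completion Time and for Scheduling With Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jansen and Kahler gave a conditional lower bound for $P2||\sum w_jC_j$ in the parameter $\sqrt y+P+W$, where $y$ is the objective threshold, $P$ the total processing time and $W$ the total weight. We determine how far this bound can be pushed. For every fixed number $m\ge2$ of machines and every $\eta>0$, we conditionally exclude exact algorithms with running time $n^{O(1)}(\sqrt y+P+W)^{m-1-\eta}$ and approximation schemes with running time $n^{O(1)}(1/\varepsilon)^{(m-1)/2-\eta}$.

Neither exponent can be raised. We solve the problem in time $O(n\log n+ny^{(m-1)/2})$ and give an FPTAS using $O(n(n/\varepsilon)^{(m-1)/2+\alpha})$ real arithmetic operations for any fixed $\alpha>0$. For two machines, $O(n^{3/2}/\sqrt\varepsilon)$ integer operations suffice. This essentially halves the exponent of $1/\varepsilon$ in Sahni's scheme from 1976.

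We also give a conditional negative answer to the question of Jansen and Kahler whether $1|Rej\le Q|\sum w_jU_j$ can be solved in time $O(n(Q+P))$.

Our lower bounds do not use the recently refuted ETH or fixed-width SETH. Either of two assumptions suffices: that Subset Sum with target $T$ has no $n^{O(1)}T^{1-\eta}$-time algorithm, or that the base 2 of exhaustive search cannot be improved for CNF-Sat with unbounded clause width.

## 1 Introduction

Suppose that a print shop has $m$ identical presses and $n$ orders. Order $j$ occupies a press for $p_j$ hours, and every hour until its completion costs $w_j$. Finding the cheapest plan is the problem $Pm||\sum w_jC_j$. Its classical dynamic programs track either the loads of the machines, in time $O(nP^{m-1})$ (Lawler and Moore [19]), or their weights, in time $O(nW^{m-1})$ (Lee and Uzsoy [20]). Sahni [23] gave a $(1+\varepsilon)$-approximation in time $n^{O(m)}(1/\varepsilon)^{m-1}$, and in time $O(n^2/\varepsilon)$ for two machines.

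Jansen and Kahler [17] examined the optimality of such algorithms through reductions from the following problem.

**Problem 1** (Subset Sum).
*Instance:* Positive integers $a_1,\dots,a_n$ and a target $T$.
*Task:* Decide whether some of the integers add up to $T$.

Their bound for $P2||\sum w_jC_j$ excludes running times sub-linear in $\sqrt y+P+W$. The square root looks like a loss in the reduction: $P$ and $W$ can both be of order $y$, so the two dynamic programs only guarantee time $O(ny)$. We show that it is no loss, and that the conditionally optimal exponent of both $y$ and $1/\varepsilon$ on $m$ machines is $(m-1)/2$. A related reduction closes the gap that they left for scheduling with a rejection budget.

The choice of assumption needs some care. In [17], the hardness of Subset Sum comes from the Strong Exponential Time Hypothesis (SETH) for fixed clause width, via Abboud et al. [1]. The sub-exponential algorithms announced in October 2026 [10, 22] refute the ETH and therefore this hypothesis. We work with the following two statements instead, and know of no refutation of either.

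**Hypothesis A.** There is no $\eta>0$ such that Subset Sum can be solved in time $n^{O(1)}T^{1-\eta}$.

**Hypothesis B.** There is no $\eta>0$ such that satisfiability of CNF formulas $\Phi$ with $N$ variables and clauses of arbitrary width can be decided in time $2^{(1-\eta)N}|\Phi|^{O(1)}$.

Hypothesis A follows from the Set Cover Conjecture [13]. Kundu et al. [18] list Hypothesis B among the statements that the new algorithms do not by themselves refute.

Section 2 fixes the notation, discusses the closest earlier bounds and lists our results. Section 3 treats rejection on one machine, and Section 4 treats weighted completion time on several machines. Section 5 names open questions. Two proofs are deferred to Appendix A.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The $i$-th unit vector is $\mathbf e_i$, the all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. A vector is *flat* if all its coordinates are equal. Among vectors with a given coordinate sum, the flat one is the unique minimizer of the norm.

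Hidden constants may depend on $m$. Running times count arithmetic operations. These are operations on integers of polynomially bounded length, except inside the geometric subroutine of Theorem 13.

### 2.1 Subset Sum With Multiple Choices

One intermediate problem lets us handle both hypotheses together.

**Problem 2** ($d$-Choice Sum).
*Instance:* An integer $X\ge1$, non-empty lists $A_1,\dots,A_r$ (*classes*) containing $n$ vectors from $\{0,\dots,X\}^d$ in total, and a target $t\in\{0,\dots,nX\}^d$.
*Task:* Decide whether one vector can be chosen from each class such that the chosen vectors add up to $t$.

**Proposition 3.** *If 1-Choice Sum can be solved in time $n^{O(1)}X^{1-\eta}$ for some $\eta>0$, then Hypotheses A and B both fail.*

For Hypothesis A, discard items larger than $T$ and use the classes $\{0,a_i\}$ with $X=t=T$. The proof for Hypothesis B is in Appendix A.1.

The next lemma uses the familiar splitting of numbers into digits [3, 7].

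**Lemma 4.** *Fix $d\ge1$. Suppose that each instance of $d$-Choice Sum can be mapped in polynomial time to $n^{O(1)}$ instances of a scheduling problem, each with $O(n)$ jobs and parameter $K\le n^{O(1)}X$, such that it is positive if and only if one of them is. Then for no $\eta>0$ can the scheduling problem be solved in time $n^{O(1)}K^{d-\eta}$, unless Hypotheses A and B both fail.*

*If the map is only defined for classes of the form $\{0,v\}$, the bound holds unless Hypothesis A fails.*

*Proof.* We may assume $\eta<1$. Take an instance of 1-Choice Sum with bound $X_0$ and target $T$. Let $X=\lfloor X_0^{1/d}\rfloor$ and $b=X+1$, and replace each number by the vector of its $d$ digits in base $b$.

A choice has sum $T$ exactly if its vector sum $t\in\{0,\dots,nX\}^d$ satisfies $\sum_it_ib^{i-1}=T$. Given $t_1,\dots,t_{i-1}$, this equation determines $t_i$ modulo $b$, which leaves at most $n$ values. So we can list all of the at most $n^d$ possible targets.

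Applying the map and the supposed algorithm to each target takes total time $n^{O(1)}X_0^{1-\eta/d}$, and Proposition 3 applies. For the last statement, note that classes $\{0,a\}$ turn into classes $\{0,v\}$. ∎

The number of jobs is linear in the number of items. Suppose one assumes, like [17] in effect, that for every $\eta>0$ there is a $\delta>0$ such that Subset Sum has no $O(2^{\delta n}T^{1-\eta})$-time algorithm. Then the same proof gives all our lower bounds with a factor $2^{\delta' n}$ in place of $n^{O(1)}$, for some $\delta'>0$ depending on $\eta$ and $m$.

### 2.2 Scheduling

Jobs have positive integer processing times $p_j$ and weights $w_j$, with sums $P$ and $W$. They are available at time 0 and may not be interrupted. The completion time of job $j$ is $C_j$. A decision problem asks for a schedule of value at most $y$, and $\mathrm{OPT}$ is the optimal value. For a job parameter $c$ and a set $S$ of jobs, let $c(S)=\sum_{j\in S}c_j$.

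In $Pm||\sum w_jC_j$ there are $m$ identical machines. Idle time never helps, so we only consider schedules without it. All of these have value at most $PW$.

In $1|Rej\le Q|\sum w_jU_j$, each job also has a due date $d_j$ and a rejection penalty $e_j$, which is separate from its weight. We may reject jobs of total penalty at most $Q$. The others run on one machine, and we pay $w_j$ for each of them with $C_j>d_j$. The sum of all penalties is $E$.

### 2.3 The Lower Bounds by Bringmann et al.

Bringmann, Dürr and Węgrzycki [7] extended several bounds of [17] to $m$ machines. Under the SETH, they excluded time $2^{o(n)}P^{m-1-\eta}$ for $Pm||\sum w_jC_j$. Their reduction passes through a partition problem in which each group of items must be spread evenly over the machines. We borrow this idea.

Their weights are about the squares of their processing times. Up to factors polynomial in $n$, their instances have $W\approx P^2$ and $y\approx P^3$. This yields the exponent $(m-1)/2$ for $P+W$ and the exponent $(m-1)/3$ for $y$ and $1/\varepsilon$. We keep $P$, $W$ and $\sqrt y$ at the same scale.

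The table compares the exponents, allowing any polynomial factor in $n$. The earlier upper bounds are the best we know of. The recent speed-up in [8] concerns a different parameter, the largest processing time.

| Parameter | Earlier lower bound (SETH) | Earlier upper bound | This paper (Hypothesis A or B) |
|---|---|---|---|
| $P+W$ | $\max\{1,\frac{m-1}2\}$ | $m-1$ | $m-1$ |
| $y$ | $\max\{\frac12,\frac{m-1}3\}$ | $m-1$ | $\frac{m-1}2$ |
| $1/\varepsilon$ | $\max\{\frac12,\frac{m-1}3\}$ | $m-1$ | $\frac{m-1}2$ (an infimum for $m\ge3$) |

### 2.4 Our Results

If at least one of the two hypotheses holds, then for all fixed $m\ge2$ and $\eta>0$:

- $1|Rej\le Q|\sum w_jU_j$ cannot be solved in time $n^{O(1)}(Q+P)^{2-\eta}$ (Theorem 5).
- $Pm||\sum w_jC_j$ cannot be solved in time $n^{O(1)}(\sqrt y+P+W)^{m-1-\eta}$ (Theorem 9). Under Hypothesis A, this holds even if $w_j=p_j+1$ for all jobs (Theorem 8).
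- $Pm||\sum w_jC_j$ has no approximation scheme with running time $n^{O(1)}(1/\varepsilon)^{(m-1)/2-\eta}$ (Corollary 10).

The matching algorithms for $Pm||\sum w_jC_j$ (Theorems 12 and 14) need no hypothesis.

## 3 Problems With One Machine

Zhang et al. [25] solve $1|Rej\le Q|\sum w_jU_j$ in time $O(nQP)$. The lower bound in [17] is linear in $Q+P$, and its authors ask whether the product can be replaced by the sum. The following bound applies even to algorithms that also exploit small weights and penalties.

**Theorem 5.** *For no $\eta>0$ can $1|Rej\le Q|\sum w_jU_j$ be solved in time $n^{O(1)}(y+P+Q+W+E)^{2-\eta}$, unless Hypotheses A and B both fail.*

*Proof.* Take an instance of 2-Choice Sum with target $(t_1,t_2)$. The rejection budget will check the first coordinate and the objective the second. As in [2], we separate the classes by increasing due dates and decreasing values. Let
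$$M=2nX+1,\qquad H=6n+1,\qquad \Gamma=H\,r(r+1)/2 .$$

For the $a$-th vector $(v_1,v_2)$ of class $\beta$, create two jobs:

- a *red* job with *tag* $\xi_j=2n+a$ and *payload* $x_j=v_1$;
- a *blue* job with tag $\xi_j=4n+1-a$ and payload $x_j=v_2$.

Red tags lie in $[2n+1,3n]$ and blue tags in $[3n+1,4n]$. Hence a set of jobs of one class has tag sum $H$ if and only if it consists of the two jobs of one vector.

A job of class $\beta$ gets the processing time, due date and *value*
$$p_j=M\xi_j+x_j,\qquad d_j=\beta MH+t_1+t_2,\qquad c_j=(r-\beta+1)M\xi_j+x_j .$$
Let $R$ and $B$ be the sets of red and blue jobs. For each $k\in\{0,\dots,\Gamma\}$, set
$$Q=c(R)-Mk-t_1,\qquad y=c(B)-M(\Gamma-k)-t_2 ,$$
and output one instance if both numbers are non-negative. In it, red jobs have $e_j=c_j$ and $w_j=y+1$, while blue jobs have $e_j=Q+1$ and $w_j=c_j$.

No red job may be late, and no blue job may be rejected. So the instance is positive if and only if some set $S$ of jobs can be completed on time and satisfies
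$$c(S\cap R)\ge Mk+t_1,\qquad c(S\cap B)\ge M(\Gamma-k)+t_2. \tag{1}$$

Suppose that the 2-Choice Sum instance has a solution, and let $S$ consist of the jobs of the chosen vectors. They are on time when scheduled in the order of their classes. Both inequalities in (1) are tight if $k$ is the sum of $(r-\beta+1)\xi_j$ over $S\cap R$. For this $k$ we have $Q,y\ge0$.

Conversely, let $S$ be on time and satisfy (1). Let $\theta_\beta$ be the tag sum of its jobs in classes $1,\dots,\beta$. Since $t_1+t_2<M$, the due dates give $\theta_\beta\le\beta H$. Adding the inequalities in (1) gives
$$M\sum_{\beta=1}^r\theta_\beta+x(S)=c(S)\ge M\Gamma+t_1+t_2 .$$
As $x(S)<M$ and $\Gamma=\sum_\beta\beta H$, this forces $\theta_\beta=\beta H$ for all $\beta$. Thus $S$ selects one vector from each class.

The last due date now gives $x(S)\le t_1+t_2$, so both inequalities in (1) are tight. Reading them modulo $M$ shows $x(S\cap R)=t_1$ and $x(S\cap B)=t_2$.

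We created $O(n^3)$ instances with $2n$ jobs each, and all numbers are at most $n^{O(1)}X$. Lemma 4 with $d=2$ finishes the proof. ∎

In particular, an $O(n(Q+P))$-time algorithm would solve Subset Sum in time $n^{O(1)}\sqrt T$.

## 4 Problems With Multiple Machines

Fix $m\ge2$. We begin with the **lower bounds**. A job changes the load of only one machine, whereas choosing a vector should change $m-1$ coordinates at once. We achieve this by rotating $m$ jobs around the machines.

A *round* is a vector $x=(x(1),\dots,x(m))$. Distributing it by a permutation $\pi$ of $[m]$ gives entry $\pi(i)$ to machine $i$. We write $x^\pi$ for the resulting vector. Let $i^+$ be the cyclic successor of $i\in[m]$, and define the *rotation* $\pi^+$ of $\pi$ by $\pi^+(i)=\pi(i)^+$.

**Lemma 6.** *Let $\nu,U\ge1$, let $v_1,\dots,v_\nu\in\{0,\dots,U\}^{m-1}$, let $t\in\{0,\dots,\nu U\}^{m-1}$ and let $k\in\{0,\dots,\nu\}$. In polynomial time one can compute an* anchor *round $x_0$ and rounds $x_1,\dots,x_\nu$, with non-negative integer entries of size $O(\nu^{m+1}U)$, such that:*

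1. *For $g\ge1$, the round $x_g$ depends only on $v_g$ and $\nu$.*
2. *The vector $\sum_{g=0}^\nu x_g^{\pi_g}$ is flat if and only if there is a set $S\subseteq[\nu]$ with $|S|=k$ and $\sum_{g\in S}v_g=t$ such that $\pi_g=\pi_0^+$ for $g\in S$ and $\pi_g=\pi_0$ for $g\notin S$.*

*Proof.* Let $b=\nu+1$, let $s_g(i)=\sum_{l<i}v_g(l)$ for $i\in[m]$, and let $t_m=-\sum_{i<m}t_i$. Define
$$x_g(i)=b^ms_g(i)+b^{i-1},\qquad \tau_i=b^m\Big(t_i+\sum_{g=1}^\nu s_g(i)\Big)+(\nu-k)b^{i-1}+kb^{i^+-1}.$$
The anchor is $x_0(i)=\tau_{\max}-\tau_i$, where $\tau_{\max}=\max_i\tau_i$. The size bound and property 1 are immediate.

Rename the machines so that $\pi_0$ is the identity. The entries of $x_1,\dots,x_\nu$ add up to $\sum_i\tau_i$. So the total is flat exactly if each machine $i$ receives $\tau_i$ from these rounds.

Assume that it does. The $m$ lowest digits in base $b$ count how often a machine receives the first, second, ..., $m$-th entry of a round. There are no carries, because the machine receives only $\nu<b$ entries. Hence machine $i$ receives entry $i^+$ in exactly $k$ rounds and entry $i$ in all others.

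If machine $i$ receives entry $i^+$ of some round, then machine $i^+$ cannot, and must receive the next entry. Going around the cycle, the whole round is rotated. So a set $S$ of $k$ rounds is rotated, and the others are distributed by the identity. Rotating round $g$ adds $s_g(i+1)-s_g(i)=v_g(i)$ to the coefficient of $b^m$ on machine $i<m$. Therefore $\sum_{g\in S}v_g=t$.

Conversely, rotating such a set $S$ gives $\tau_i$ to each machine $i<m$, and hence $\tau_m$ to machine $m$. ∎

It remains to force every machine to take one job from each round, without using large weights. For this we add two classical objectives. The first measures the balance of the loads [9]. The optimal schedules for the second are known to consist of rounds [12], and balancing the loads among them is the matrix permutation problem of [11].

Given $q$ rounds of $m$ jobs each, call a schedule *regular* if every machine processes exactly one job from each round, in the order $1,\dots,q$.

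**Lemma 7.** *Let $M>0$, and suppose that the jobs of round $g\in[q]$ have processing times in $[gM,(g+\frac12)M]$. Put*
$$y_1=\frac{P^2}{2m}+\frac12\sum_jp_j^2,\qquad y_2=\sum_{g=1}^q(q-g+1)\,p(\text{round }g).$$

1. *Every schedule has $\sum_jp_jC_j\ge y_1$, with equality if and only if its load vector is flat.*
2. *Regular schedules have $\sum_jC_j=y_2$. All others have $\sum_jC_j\ge y_2+M/2$.*

*Proof.* A schedule with load vector $L$ has $\sum_jp_jC_j=\frac12\|L\|^2+\frac12\sum_jp_j^2$. This proves the first part.

Let $J_h$ be the set of jobs with at least $h-1$ successors on their machine, so that $\sum_jC_j=\sum_{h\ge1}p(J_h)$. Let $R_h$ be the set of jobs in rounds $1,\dots,q-h+1$, which is empty for $h>q$. Then $y_2=\sum_hp(R_h)$, and the schedule is regular exactly if $J_h=R_h$ for all $h$.

At most $m(h-1)$ jobs lie outside $J_h$, so $|J_h|\ge|R_h|$. Every job outside $R_h$ has length at least $M$ and is at least $M/2$ longer than every job in $R_h$. Thus $J_h\ne R_h$ implies $p(J_h)\ge p(R_h)+M/2$. ∎

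**Theorem 8.** *For no fixed $m\ge2$ and $\eta>0$ can $Pm||\sum w_jC_j$ with $w_j=p_j+1$ for all $j$ be solved in time $n^{O(1)}(\sqrt y+P+W)^{m-1-\eta}$, unless Hypothesis A fails.*

*Proof.* Take an instance of $(m-1)$-Choice Sum with classes $\{0,v_1\},\dots,\{0,v_r\}$. We may assume that no coordinate of the target exceeds $rX$.

For each $k\in\{0,\dots,r\}$, apply Lemma 6 with $\nu=r$ and $U=X$, and renumber the rounds as $1,\dots,r+1$. Let $M$ be twice their largest entry. For entry $i$ of round $g$, create a job with $p_j=gM+x_g(i)$ and $w_j=p_j+1$. Set $y=\lfloor y_1+y_2\rfloor$.

The objective is the integer $\sum_jp_jC_j+\sum_jC_j$. By Lemma 7, it is at most $y$ exactly for regular schedules with flat loads. A regular schedule is a choice of one permutation per round, and the terms $gM$ contribute equally to all machines. By Lemma 6, such a schedule with flat loads exists exactly if $k$ of the vectors $v_g$ add up to $t$.

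There are $m(r+1)$ jobs, and $P,W\le n^{O(1)}X$. Moreover $y\le\mathrm{OPT}\le PW$. Now apply Lemma 4 with $d=m-1$. ∎

To handle arbitrary classes, the objective must also check that each class is used exactly once. Appendix A.2 does this while increasing the weights only by $n^{O(1)}$ over the processing times.

**Theorem 9.** *For no fixed $m\ge2$ and $\eta>0$ can $Pm||\sum w_jC_j$ be solved in time $n^{O(1)}(\sqrt y+P+W)^{m-1-\eta}$, unless Hypotheses A and B both fail.*

**Corollary 10.** *For no fixed $m\ge2$ and $\eta>0$ does $Pm||\sum w_jC_j$ have an approximation scheme with running time $n^{O(1)}(1/\varepsilon)^{(m-1)/2-\eta}$, unless Hypotheses A and B both fail.*

*Proof.* We may assume $\eta<1/2$. Run the scheme with $\varepsilon=1/(y+1)$. If $\mathrm{OPT}\le y$, it returns a schedule of value less than $y+1$, and hence at most $y$. This decides the problem in time $n^{O(1)}(\sqrt y+1)^{m-1-2\eta}$, and Theorem 9 applies. ∎

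We now turn to the **matching algorithms**. Number the jobs by non-increasing ratio $\rho_j=w_j/p_j$. By Smith's rule [24], each machine may process its jobs in this order. An assignment $\sigma:[n]\to[m]$ then costs
$$\operatorname{cost}(\sigma)=\sum_{i\le j,\ \sigma(i)=\sigma(j)}p_iw_j .$$
Let $P_j=p_1+\dots+p_j$ and $W_j=w_j+\dots+w_n$, with $P_0=W_{n+1}=0$. Let $Z=\sum_{i\le j}p_iw_j$ be the cost on a single machine. Clearly $P_jW_j\le Z$.

The upper bound on $Z$ in the next lemma goes back to Eastman et al. [16].

**Lemma 11.** *Every assignment satisfies $\operatorname{cost}(\sigma)\le Z\le m\cdot\operatorname{cost}(\sigma)$.*

*Proof.* The first inequality is immediate. Let $L^{(j)}$ be the load vector of the first $j$ jobs, and let $\rho_{n+1}=0$. We have $\|L^{(j)}\|^2-\|L^{(j-1)}\|^2=2p_jC_j-p_j^2$. Multiplying by $\rho_j$ and summing gives
$$2\operatorname{cost}(\sigma)=\sum_j(\rho_j-\rho_{j+1})\|L^{(j)}\|^2+\sum_jw_jp_j .$$
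The same formula with $P_j^2$ in place of $\|L^{(j)}\|^2$ gives $2Z$. Finally, $\|L^{(j)}\|^2\ge P_j^2/m$. ∎

Cut an assignment after job $k$. Let $f$ and $g$ be the costs of the prefix and the suffix, each scheduled on its own. Let $L$ be the vector of machine loads of the prefix, and let $\omega$ be the vector of machine weights of the suffix. Then
$$\operatorname{cost}(\sigma)=f+g+\langle L,\omega\rangle. \tag{2}$$
This lets us run the program of Lawler and Moore from the front and that of Lee and Uzsoy from the back.

**Theorem 12.** *For fixed $m\ge2$, an optimal schedule for $Pm||\sum w_jC_j$ can be computed in time*
$$O\big(n\log n+n\min\{P,W,\sqrt{\mathrm{OPT}}\}^{m-1}\big).$$
*The decision problem can be solved in time $O(n\log n+ny^{(m-1)/2})$.*

*Proof.* Let $k$ be the largest index with $P_k\le W_k$, or 0 if there is none. Put $B=\max\{P_k,W_{k+1}\}$. If $k<n$, then $W_{k+1}<P_{k+1}$. So $B=\min\{P_j,W_j\}$ for some $j\in[n]$, and Lemma 11 gives
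$$B\le\min\{P,W,\sqrt Z\}\le\min\{P,W,\sqrt{m\,\mathrm{OPT}}\}.$$

Let $F_j(L)$ be the least cost of jobs $1,\dots,j$ with load vector $L$. Let $G_j(\omega)$ be the least cost of jobs $j,\dots,n$ with weight vector $\omega$. We start from $F_0(0)=G_{n+1}(0)=0$, give unreachable vectors the value $\infty$, and compute
$$F_j(L)=\min_{i\in[m]}\{F_{j-1}(L-p_j\mathbf e_i)+w_jL_i\}\qquad(j\le k),$$
$$G_j(\omega)=\min_{i\in[m]}\{G_{j+1}(\omega-w_j\mathbf e_i)+p_j\omega_i\}\qquad(j>k).$$
In each table the coordinate sum is fixed and at most $B$. So this takes time $O(nB^{m-1})$.

We must combine the two final tables without trying all pairs. Define
$$H(u)=\min_L\Big\{F_k(L)+\sum_{i<m}L_iu_i\Big\}\qquad\text{for }u\in\{-B,\dots,B\}^{m-1}.$$
Substituting $L_m=P_k-\sum_{i<m}L_i$ in (2) gives
$$\mathrm{OPT}=\min_\omega\big\{G_{k+1}(\omega)+P_k\omega_m+H(\omega_1-\omega_m,\dots,\omega_{m-1}-\omega_m)\big\}.$$

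Up to signs, $H$ is a discrete Legendre transform, and it can be computed one coordinate at a time [21]. View $F_k$ as a table on $\{0,\dots,B\}^{m-1}$. In pass $i$, we replace the index $L_i$ by $u_i$. For each of the $O(B^{m-2})$ settings of the other indices, this means evaluating the lower envelope of at most $B+1$ lines at $2B+1$ points. Slopes and points are already sorted, so a stack scan does it in time $O(B)$. All passes together take time $O(B^{m-1})$, and stored minimizers yield the schedule.

For the decision problem, reject if $Z>my$. Otherwise $B\le\sqrt{my}$. ∎

So the term $\sqrt y$ in the lower bound of [17] cannot be replaced by any larger power of $y$.

For approximation, the usual method keeps one partial schedule in each cell of a grid of load vectors. By (2), however, the cost of any fixed continuation is affine in $(L,f)$. Only the convex hull of these points matters, and convex bodies can be approximated with about the square root of the number of grid cells [15]. Approximate convex Pareto sets [14] rest on a similar observation.

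A subset $S'$ of a finite set $S\subset\mathbb R^d$ is a *$\kappa$-kernel* [4] if every affine function $\varphi$ satisfies
$$\max_{S'}\varphi-\min_{S'}\varphi\ge(1-\kappa)\big(\max_S\varphi-\min_S\varphi\big).$$
We use the following result, which counts real arithmetic operations as is customary in computational geometry.

**Theorem 13** (Arya, da Fonseca and Mount [5]). *For fixed $d\ge3$ and $\alpha>0$, a $\kappa$-kernel of size $O(\kappa^{-(d-1)/2})$ for $N$ points in $\mathbb R^d$ can be computed in time $O(N\log(1/\kappa)+\kappa^{-(d-1)/2-\alpha})$.*

**Theorem 14.** *Let $0<\varepsilon\le1$. A $(1+\varepsilon)$-approximate schedule for $P2||\sum w_jC_j$ can be computed in time $O(n^{3/2}/\sqrt\varepsilon)$. For fixed $m\ge3$ and $\alpha>0$, one for $Pm||\sum w_jC_j$ can be computed with $O(n(n/\varepsilon)^{(m-1)/2+\alpha})$ real arithmetic operations.*

*Proof.* Let $\kappa=\varepsilon/(mn)$. Represent an assignment of jobs $1,\dots,j$ with loads $L$ and cost $f$ by the point $(L_1,\dots,L_{m-1},f)\in\mathbb R^m$, together with a pointer to its predecessor. Start with the empty assignment. In step $j$, extend every stored assignment by job $j$ in all $m$ ways, and then thin out the resulting set $S$.

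Fix an optimal assignment $\sigma^*$. For a point of $S$, let $\varphi$ be the cost of completing it according to $\sigma^*$. By (2), $\varphi$ is affine, and by Lemma 11 its values on $S$ lie in $[0,Z]$. Extending never increases the least such cost, since one extension follows $\sigma^*$. It therefore suffices that each thinning increases $\min\varphi$ by at most $\kappa Z$. The best final assignment then costs at most
$$\mathrm{OPT}+n\kappa Z\le(1+\varepsilon)\mathrm{OPT}.$$

*At least three machines.* Keep a $\kappa$-kernel $S'$ of $S$. Since $\max_{S'}\varphi\le\max_S\varphi$, we get
$$\min_{S'}\varphi\le\min_S\varphi+\kappa\big(\max_S\varphi-\min_S\varphi\big)\le\min_S\varphi+\kappa Z .$$
By Theorem 13, all sets have size $O(\kappa^{-(m-1)/2})$, and a step takes time $O(\kappa^{-(m-1)/2-\alpha})$.

*Two machines.* Up to an additive constant, $\varphi=f+uL_1$ for some unknown $u\in[-W_{j+1},W_{j+1}]$. Let $K=\lceil\kappa^{-1/2}\rceil$, and compute the lower convex hull of $S$. Keep the following vertices:

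- for each of $K$ strips of width $P_j/K$ covering $0\le L_1\le P_j$, the first and the last hull vertex in the strip;
- for each of $K+1$ equally spaced values $u'$ from $-W_{j+1}$ to $W_{j+1}$, a hull vertex minimizing $f+u'L_1$.

Let $z$ be a hull vertex minimizing $\varphi$. Choose a grid value $u'$ with $|u-u'|\le W_{j+1}/K$, and walk along the hull from $z$ towards the vertex kept for $u'$. Stop at the first kept vertex $z'$, which may be $z$ itself. It lies in the strip of $z$. By convexity, $f+u'L_1$ does not increase along the walk. Hence
$$\varphi(z')-\varphi(z)\le\frac{W_{j+1}}K\cdot\frac{P_j}K\le\kappa Z .$$

At most $3K+1$ points are kept. Each of the two extensions preserves their order by $L_1$. So merging, computing the hull and thinning take time $O(K)$ per step.

In both cases, the initial sorting is dominated by the stated bound. ∎

## 5 Conclusion

Under either Hypothesis A or Hypothesis B, the exponent of the objective value for $Pm||\sum w_jC_j$ is $(m-1)/2$, and so is the infimum of the possible exponents of $1/\varepsilon$. Under the same condition, the $O(nQP)$-time algorithm for $1|Rej\le Q|\sum w_jU_j$ cannot be made truly sub-quadratic in $Q+P$.

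Our bounds leave the polynomial dependence on $n$ open. For instance, they do not exclude an approximation scheme for two machines with running time near-linear in $n+1/\sqrt\varepsilon$. The summand 1 in $w_j=p_j+1$ is also essential to Theorem 8, because it enforces the rounds. The reduction therefore gives no bound for $w_j=p_j$ or for $Pm||C_{\max}$.

## References

1. A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay. SETH-based lower bounds for Subset Sum and bicriteria path. SODA 2019.
2. A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay. Scheduling lower bounds via AND Subset Sum. *J. Comput. Syst. Sci.*, 2022.
3. A. Abboud, K. Lewi, R. Williams. Losing weight by gaining edges. ESA 2014.
4. P. K. Agarwal, S. Har-Peled, K. R. Varadarajan. Approximating extent measures of points. *J. ACM*, 2004.
5. S. Arya, G. D. da Fonseca, D. M. Mount. Near-optimal ε-kernel construction and related problems. SoCG 2017.
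6. F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 1946.
7. K. Bringmann, A. Dürr, K. Węgrzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.
8. K. Bringmann, D. Hermelin, T. Koana, D. Shabtay. Lawler-Moore speedups via additive combinatorics. arXiv:2604.13642, 2026.
9. J. Bruno, E. G. Coffman Jr., R. Sethi. Scheduling independent tasks to reduce mean finishing time. *Commun. ACM*, 1974.
10. Claude (Anthropic). A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, October 2026.
11. E. G. Coffman Jr., M. Yannakakis. Permuting elements within columns of a matrix in order to minimize maximum row sum. *Math. Oper. Res.*, 1984.
12. R. W. Conway, W. L. Maxwell, L. W. Miller. *Theory of Scheduling*. Addison-Wesley, 1967.
13. M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, M. Wahlström. On problems as hard as CNF-SAT. *ACM Trans. Algorithms*, 2016.
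14. I. Diakonikolas, M. Yannakakis. Succinct approximate convex Pareto curves. SODA 2008.
15. R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
16. W. L. Eastman, S. Even, I. M. Isaacs. Bounds for the optimal scheduling of n jobs on m processors. *Management Sci.*, 1964.
17. K. Jansen, K. Kahler. On the complexity of scheduling problems with a fixed number of parallel identical machines. arXiv preprint, February 2022.
18. M. Kundu, F. Panolan, S. Saurabh, J. Xue, M. Zehavi. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.
19. E. L. Lawler, J. M. Moore. A functional equation and its application to resource allocation and sequencing problems. *Management Sci.*, 1969.
20. C.-Y. Lee, R. Uzsoy. A new dynamic programming algorithm for the parallel machines total weighted completion time problem. *Oper. Res. Lett.*, 1992.
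21. Y. Lucet. Faster than the fast Legendre transform, the linear-time Legendre transform. *Numer. Algorithms*, 1997.
22. OpenAI. The exponential time hypothesis is false. Preprint, October 2026.
23. S. Sahni. Algorithms for scheduling independent tasks. *J. ACM*, 1976.
24. W. E. Smith. Various optimizers for single-stage production. *Naval Res. Logist. Q.*, 1956.
25. L. Zhang, L. Lu, J. Yuan. Single-machine scheduling under the job rejection constraint. *Theor. Comput. Sci.*, 2010.

## A Omitted Proofs

### A.1 From CNF-Sat to Choice Sum

*Proof of Proposition 3 for Hypothesis B.* Following Abboud et al. [1], we make copies of a partial assignment agree by Behrend's convexity argument [6]. The classes save us the digits that their reduction spends on individual constraints, so we need no sparsification.

Assume $\eta<1$, and let $\Phi$ have $N\le|\Phi|$ variables and $\lambda\ge1$ non-empty clauses. Put
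$$\ell=\lceil\log_2(9\lambda^2)/\eta\rceil,\qquad D=2^\ell,\qquad u=\lceil N/\ell\rceil .$$
After padding, split the variables into $u$ groups of size $\ell$. Identify the assignments of a group with $\{0,\dots,D-1\}$.

We first build vectors with a *count* and a *sum* coordinate for each group, and one common *square* coordinate. Let $V(i,a)$ have count 1 and sum $a$ for group $i$, square $a^2$, and zeros elsewhere. The classes are as follows.

- Each clause has a class containing all $V(i,a)$ such that assignment $a$ of group $i$ satisfies the clause.
- Each group $i$ has $\lambda$ *filler* classes, each containing the zero vector and all $V(i,a)$.
- Each group $i$ has a *selector* class. For every $a$, it contains the vector with sum $\lambda(D-a)$ for group $i$, square $\lambda(D^2-a^2)$, and zeros elsewhere.

The target has all counts $\lambda$, all sums $\lambda D$, and square $u\lambda D^2$.

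A satisfying assignment $(a_1,\dots,a_u)$ gives a solution. The selectors choose the $a_i$, each clause chooses a vector $V(i,a_i)$ that satisfies it, and the fillers raise each count to $\lambda$ with further copies of $V(i,a_i)$.

Conversely, take a solution in which the selectors choose $a_1,\dots,a_u$. By the counts, exactly $\lambda$ vectors $V(i,a_{i,1}),\dots,V(i,a_{i,\lambda})$ are chosen for group $i$. By the sums, the values $a_{i,h}$ have mean $a_i$. The square coordinate then gives
$$\sum_{i,h}(a_{i,h}-a_i)^2=\sum_i\Big(\sum_ha_{i,h}^2-\lambda a_i^2\Big)=0 .$$
So all copies agree with the selectors, and every clause is satisfied.

In any choice, each count is below $3\lambda$ and each sum is below $3\lambda D$. Encode the vectors as integers with these radices, with the square as the most significant digit. No carries occur, and no item exceeds the encoded target $T$. Since $9\lambda^2\le D^\eta$ and $D=\lambda^{O(1)}$ up to a constant factor for fixed $\eta$,
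$$T\le(9\lambda^2D)^u(u\lambda D^2+1)\le2^{(1+\eta)N}|\Phi|^{O(1)},\qquad n\le|\Phi|^{O(1)} .$$
With $X=T$, the supposed algorithm decides $\Phi$ in time $2^{(1-\eta^2)N}|\Phi|^{O(1)}$. ∎

### A.2 Weighted Completion Time With Arbitrary Classes

*Proof of Theorem 9.* Take an instance of $(m-1)$-Choice Sum. By duplicating vectors, we may assume that every class has at least two.

Each round $g$ now carries a vector $\xi_g$ of *tags* and a vector $x_g$ of *payloads*, distributed by the same permutation. The tags check the choice within a class, and the payloads check the total. The objective will contain products of tags and payloads. A mirrored order of the rounds makes their sum constant.

**Rounds.** A class with vectors $v_1,\dots,v_s$ gets a *block* of $3s+1$ rounds, in the order
$$\mathsf{left}_1,\dots,\mathsf{left}_s,\quad \mathsf{mid}_0,\mathsf{mid}_1,\dots,\mathsf{mid}_s,\quad \mathsf{right}_s,\dots,\mathsf{right}_1 .$$
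Concatenate the $r$ blocks and add one last round. Number all rounds $1,\dots,q$, where $q=3n+r+1$.

**Tags.** In a block, let $\psi(a)=a+2sa^2$ and $H=5\psi(s)$. Obtain its tags from Lemma 6 with $\nu=3s$, $U=H$, $k=3$, target $H\mathbf e_1$ and anchor $\mathsf{mid}_0$. For $a\in[s]$, use the vector $\psi(a)\mathbf e_1$ for $\mathsf{left}_a$ and $\mathsf{right}_a$, and the vector $(H-2\psi(a))\mathbf e_1$ for $\mathsf{mid}_a$. Round $q$ has tags 0.

Suppose that three rounds reach the target. Exactly one of them is a middle round $\mathsf{mid}_a$, because $3\psi(s)<H<2H-4\psi(s)$. The indices $a',a''$ of the other two satisfy $\psi(a')+\psi(a'')=2\psi(a)$. Since $|a'+a''-2a|<2s$, reducing modulo $2s$ gives $a'+a''=2a$. Then also $a'^2+a''^2=2a^2$, and so $a'=a''=a$. By Lemma 6, we obtain:

> (∗) The distributed tags of a block have a flat sum if and only if, for some $a\in[s]$, the rounds $\mathsf{left}_a,\mathsf{mid}_a,\mathsf{right}_a$ use the rotation of the permutation of $\mathsf{mid}_0$, and all other rounds of the block use that permutation itself.

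**Payloads.** Apply Lemma 6 once to all $\nu=2n$ left and right rounds, with $U=X$, $k=2r$, target $2t$ and round $q$ as the anchor. Both $\mathsf{left}_a$ and $\mathsf{right}_a$ use the vector $v_a$ of their class. Middle rounds have payloads 0. By property 1 of the lemma, $\mathsf{left}_a$ and $\mathsf{right}_a$ have identical tags and identical payloads.

**Jobs.** Let $\Xi\le n^{O(1)}$ be the largest tag and $Y\le n^{O(1)}X$ the largest payload. Put
$$M'=mq^3\Xi Y+1,\qquad M=2(M'\Xi+Y).$$
Let $c_g=r-\beta+1$ for the rounds $g$ of block $\beta$, and let $c_q=0$. Entry $i$ of round $g$ becomes a job with
$$p_{g,i}=gM+M'\xi_g(i)+x_g(i),\qquad w_{g,i}=p_{g,i}+z+c_g\xi_g(i),$$
where the integer $z$ is chosen below. Lemma 7 applies to these processing times. The objective equals
$$\sum_jp_jC_j+z\sum_jC_j+\Gamma,\qquad\text{where }\Gamma=\sum_{g,i}c_g\xi_g(i)C_{g,i}\ge0 .$$

Call a regular schedule *tidy* if the tag sum of every block is flat. By (∗), tidy schedules exist and one is easy to construct.

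**Claim.** *All tidy schedules have the same value $\Gamma=\Gamma_0$. All other regular schedules have $\Gamma>\Gamma_0$.*

Consider a regular schedule, and write $\hat\xi_g=\xi_g^{\pi_g}$ and $\hat x_g=x_g^{\pi_g}$. The vector of completion times in round $h$ is $\sum_{g\le h}(gM\mathbf 1+M'\hat\xi_g+\hat x_g)$. Hence $\Gamma=\Gamma_1+M'\Gamma_2+\Gamma_3$, where $\Gamma_1$ does not depend on the permutations and
$$\Gamma_2=\sum_{g\le h}c_h\langle\hat\xi_g,\hat\xi_h\rangle,\qquad \Gamma_3=\sum_{g\le h}c_h\langle\hat x_g,\hat\xi_h\rangle .$$
Let $I_\beta$ be the set of rounds in blocks $1,\dots,\beta$. Round $h$ belongs to exactly $c_h$ of these sets, so
$$2\Gamma_2=\sum_{\beta=1}^r\Big(\Big\|\sum_{g\in I_\beta}\hat\xi_g\Big\|^2+\sum_{g\in I_\beta}\|\xi_g\|^2\Big).$$
Thus the integer $\Gamma_2$ is minimized exactly by the tidy schedules. As $0\le\Gamma_3<M'$, every other regular schedule has a larger $\Gamma$ than every tidy one.

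It remains to show that $\Gamma_3$ is constant on tidy schedules. Write $\Gamma_3=\sum_g\langle\hat x_g,\omega_g\rangle$ with $\omega_g=\sum_{h\ge g}c_h\hat\xi_h$. The middle rounds and round $q$ contribute nothing.

Let $g=\mathsf{left}_a$ and $g'=\mathsf{right}_a$ belong to a block with tag sum $\Theta$. By (∗), mirrored rounds use the same permutation, so they have equal distributed tags and payloads. The rounds of this block therefore contribute
$$c_g\Big(\Theta-\sum_{a'<a}\hat\xi_{\mathsf{left}_{a'}}+\sum_{a'\le a}\hat\xi_{\mathsf{right}_{a'}}\Big)=c_g(\Theta+\hat\xi_g)$$
to $\omega_g+\omega_{g'}$. Later blocks contribute fixed multiples of their tag sums. Every block has a flat tag sum, which is determined by its coordinate sum. So $\omega_g+\omega_{g'}=\gamma\mathbf 1+c_g\hat\xi_g$ for a number $\gamma$ that is the same in all tidy schedules. Together, $g$ and $g'$ contribute
$$\langle\hat x_g,\gamma\mathbf 1+c_g\hat\xi_g\rangle=\gamma\langle x_g,\mathbf 1\rangle+c_g\langle x_g,\xi_g\rangle ,$$
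which does not depend on the permutations. This proves the claim.

**Threshold.** Compute $\Gamma_0$ from any tidy schedule, and set
$$z=\lfloor2\Gamma_0/M\rfloor+1,\qquad y=\lfloor y_1\rfloor+zy_2+\Gamma_0 .$$
By Lemma 7, a schedule that is not regular has $z\sum_jC_j\ge zy_2+zM/2>zy_2+\Gamma_0$. With the claim and the first part of Lemma 7, a schedule has value at most $y$ if and only if it is tidy and has flat loads. In a tidy schedule, the loads are flat exactly if $\sum_g\hat x_g$ is flat.

**Correctness.** Given a solution of the Choice Sum instance, rotate the three rounds of each chosen vector and use the identity elsewhere. This schedule is tidy by (∗), and its payload sum is flat by Lemma 6.

Conversely, take a tidy schedule with a flat payload sum. Lemma 6 gives a set $S$ of $2r$ left and right rounds whose vectors add up to $2t$. The rounds in $S$ use $\pi_q^+$, and the other left and right rounds use $\pi_q$.

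By (∗), two mirrored rounds are either both in $S$ or both outside it. Since $s\ge2$, two different permutations occur among the left rounds of each block. So $S$ contains at least one mirrored pair from each block, and $|S|=2r$ leaves room for no more. The vectors of these pairs form a solution.

**Size.** There are $mq=O(n)$ jobs, and $M\le n^{O(1)}X$. Completion times in a regular schedule are at most $q(q+1)M$, so $z\le n^{O(1)}$. Hence $P,W\le n^{O(1)}X$, and $y\le\mathrm{OPT}\le PW$. Lemma 4 with $d=m-1$ completes the proof. ∎
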